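# Memoryless Subgradient-Proximal Methods with Nonnegative Stepsizes Beat the $1/\sqrt N$ Rate on Lipschitz Convex Sums Exactly When Two Batches Cover the Sum

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the minimization of a sum of $m$ convex $c$-Lipschitz functions, starting within distance $R$ of a minimizer, by methods that update a single vector. Each iteration selects a batch of components and applies to it any number of proximal and subgradient steps, with nonnegative stepsizes. The output is an affine combination of the points generated.

For batches of size at most $b<m$, we show that the best worst-case error after $N$ iterations has exact order $mcR\sqrt{(1/b-1/m)/N}$ when only proximal steps are used. When subgradient steps are also allowed and $b<m/2$, the exact order is $mcR\sqrt{(1/b-2/m)/N}$, provided that $b\le m/3$ or $N\ge(1/b-2/m)^{-1}$. For $m/2\le b<m$ and fixed $m$, the order drops to $1/N$. For a general family of batches, the rate $1/\sqrt N$ can be beaten if and only if two batches cover all the components.

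The lower bounds hold for every choice of batches, nonnegative stepsizes, and subgradients, even one made with full knowledge of the problem. They imply that for $m\ge3$, the cyclic and randomized complexity estimates in Bertsekas' survey of incremental methods are optimal within this class.

## 1. INTRODUCTION

We study the problem

$$\text{minimize}\quad F(x)=\sum_{i=1}^mF_i(x)\qquad\text{subject to}\quad x\in\Re^d, \tag{1.1}$$

where each $F_i:\Re^d\mapsto\Re$ is convex and Lipschitz continuous with constant $c$. The starting point $x_0$ is within Euclidean distance $R$ of a minimizer $x^*$, and $F^*$ denotes the optimal value.

The survey [Ber15] splits each component as $F_i=f_i+h_i$, and analyzes the iteration

$$z_k=\arg\min_x\Big\{f_{i_k}(x)+\frac1{2\alpha_k}\|x-x_k\|^2\Big\},\qquad x_{k+1}\in z_k-\alpha_k\,\partial h_{i_k}(z_k), \tag{1.2}$$

as well as the variant with the two steps reversed. With a suitable constant stepsize, an $\epsilon$-optimal point is found in $O(m^3c^2R^2/\epsilon^2)$ iterations under a cyclic order. Under uniform sampling, the expected number is $O(m^2c^2R^2/\epsilon^2)$ ([Ber15], Props. 3.3 and 4.2).

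These estimates have the same order whether one uses proximal steps, subgradient steps, or both. In this paper we determine what the combination can gain when the stepsizes and the order are free, and when several components may be placed in one proximal step.

### 1.1 Known Lower Bounds

An example in [BNO03], p. 514, shows that the asymptotic error bound for a cyclic order and a constant stepsize is tight. It does not address other stepsize rules.

For methods with unrestricted memory and access to the proximal mappings of the components, Woodworth and Srebro [WoS16] determine the complexity. In our normalization it is $\Theta(m^2cR/\epsilon)$ for deterministic methods. Their lower bound proportional to $1/\epsilon^2$ concerns only accuracies that can be reached in about one pass through the components. Oracle arguments therefore cannot justify the rate $1/\sqrt N$ for fixed $m$.

Wang, Wang, and Srebro [WWS17] show that proximal steps on independently sampled batches of size $b$ give an error $O(mcR/\sqrt{bN})$. This is statistically optimal for an infinite population, but statistical lower bounds do not apply to a finite sum that is read many times.

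### 1.2 Splitting Methods and Long Steps

For two components, the Peaceman-Rachford method [LiM79] updates a single vector, and its averages converge at the rate $1/N$ (Davis and Yin [DaY16]). For three monotone operators, Ryu [Ryu20] proves that no mapping on the original space, built from resolvents and linear operations, encodes the solutions as its fixed points. His theorem allows coefficients of either sign. It gives no rate, and it does not cover time-varying parameters, with which iteration (1.2) does converge.

Time-varying parameters can improve the order of a method that has no memory. Occasional long steps accelerate gradient descent (Altschuler and Parrilo [AlP23]) and the relaxed proximal method for one function (Wang et al. [WMY24]). Limits on this effect for gradient descent are given in [MaC26] and [JCY26]. A lower bound for our methods must therefore account for steps of arbitrary length.

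### 1.3 Summary of Results

We consider methods that update one vector by steps with nonnegative stepsizes, and output an affine combination of the points generated. For batches of size at most $b<m$, the best worst-case errors have the following orders.

| Steps allowed | Range | Error after $N$ iterations |
|---|---|---|
| Proximal | all $N$ | $mcR\sqrt{(1/b-1/m)/N}$ |
| Proximal and subgradient | $b<m/2$, with $b\le m/3$ or $N\ge(1/b-2/m)^{-1}$ | $mcR\sqrt{(1/b-2/m)/N}$ |
| Proximal and subgradient | $b\ge m/2$ | $cR/N$ |

The implied constants are absolute in the first two rows, and depend on $m$ in the third. Adding subgradient steps thus replaces $1/m$ by $2/m$. This gains at most a constant factor for $b\le m/3$, and it changes the exponent of $N$ at $b=m/2$.

Section 2 defines the methods. Section 3 derives the upper bounds by adapting and combining arguments of [WWS17] and [DaY16]. Section 4 contains the main contribution, the matching lower bounds, and also treats general families of batches. Section 5 applies the results to the algorithms of [Ber15].

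## 2. SUBGRADIENT-PROXIMAL METHODS WITH BATCHES

Let $\mathcal B$ be a family of subsets of $\{1,\dots,m\}$, called *batches*, whose union is $\{1,\dots,m\}$. Given $B\in\mathcal B$ and stepsizes $\alpha_i\ge0$, let $G=\sum_{i\in B}\alpha_iF_i$. From a point $y$, a *proximal step* produces

$$w=\arg\min_x\Big\{G(x)+\tfrac12\|x-y\|^2\Big\},$$

and a *subgradient step* produces any $w\in y-\partial G(y)$. Both have the form

$$w=y-\sum_{i\in B}\alpha_ig_i,\qquad g_i\in\partial F_i(z). \tag{2.1}$$

We call $z$ the *base point*. It equals $w$ for a proximal step and $y$ for a subgradient step.

An *iteration* selects one batch and performs finitely many consecutive steps on it, each with its own stepsizes. A *method* performs $N$ iterations from $x_0$, and outputs a point in the affine hull of $x_0$ and the points generated. All its choices may be random, and may depend on the problem in any way.

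This class contains iteration (1.2) and its reversed variant whenever $f_i$ and $h_i$ are nonnegative multiples of $F_i$. It contains over-relaxed proximal steps, since $y-w\in\partial G(w)$ after a proximal step. It excludes momentum and aggregated methods, which feed additional stored vectors back into the iteration.

We denote by $e_N$ the infimum, over all methods, of the worst-case expected value of $F-F^*$ at the output. The worst case is over all problems (1.1) with the given $m,c,R$, in all finite dimensions. We denote by $e_N^P$ the same quantity for methods that use proximal steps only. For a batch size $b$, we write

$$\nu_1=\frac1b-\frac1m,\qquad \nu_2=\frac1b-\frac2m .$$

## 3. UPPER BOUNDS

The methods of this section use constant stepsizes and sampling rules that do not depend on the components. We begin with a version, for sampling without replacement, of the stability argument of [BoE02] and [WWS17].

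**Proposition 3.1:** Let $H$ be a set of $\ell$ indexes, and let $B$ be a uniformly distributed subset of $H$ of size $b\ge1$. For fixed $x$ and $\alpha>0$, let

$$\Phi=\sum_{i\in H}F_i,\qquad G_B=\frac\ell b\sum_{i\in B}F_i,\qquad z_B=\arg\min_z\Big\{G_B(z)+\frac1{2\alpha}\|z-x\|^2\Big\}.$$

Then

$$E\{\Phi(z_B)-G_B(z_B)\}\le 2\alpha c^2\,\frac{\ell(\ell-b)}b .$$

**Proof:** We may assume $b<\ell$. Choose $i\in B$ and $j\in H\setminus B$ uniformly, and let $\tilde B$ be obtained from $B$ by replacing $i$ with $j$. The pairs $(B,i)$ and $(\tilde B,j)$ have the same distribution, so

$$E\{\Phi(z_B)-G_B(z_B)\}=(\ell-b)E\{F_j(z_B)-F_i(z_B)\}=(\ell-b)E\{F_j(z_B)-F_j(z_{\tilde B})\}.$$

Adding the strong convexity inequalities for the two minimizations gives

$$\frac1\alpha\|z_B-z_{\tilde B}\|^2\le(G_B-G_{\tilde B})(z_{\tilde B})-(G_B-G_{\tilde B})(z_B)\le\frac{2c\ell}b\|z_B-z_{\tilde B}\|.$$

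Hence $\|z_B-z_{\tilde B}\|\le2\alpha c\ell/b$, and the Lipschitz property of $F_j$ completes the proof. **Q.E.D.**

**Proposition 3.2:** Let $b<m$. Let $x_{k+1}$ be the point $z_B$ of Prop. 3.1 with $H=\{1,\dots,m\}$, $x=x_k$, an independently drawn $B$, and $\alpha=R/(2mc\sqrt{\nu_1N})$. Then the average $\hat x$ of $x_1,\dots,x_N$ satisfies

$$E\{F(\hat x)\}-F^*\le2mcR\sqrt{\nu_1/N}.$$

**Proof:** Since $(x_k-x_{k+1})/\alpha\in\partial G_B(x_{k+1})$, we have

$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-2\alpha\big(G_B(x_{k+1})-G_B(x^*)\big).$$

We take expectations, use Prop. 3.1 and $E\{G_B(x^*)\}=F^*$, and add over $k$. By convexity,

$$E\{F(\hat x)\}-F^*\le\frac{R^2}{2\alpha N}+2\alpha c^2m^2\nu_1,$$

which is the stated bound. **Q.E.D.**

To make use of subgradient steps, we fix a partition of $\{1,\dots,m\}$ into sets $H_1,H_2$ of sizes $m_1\ge m_2$, and sample sizes $1\le b_q\le m_q$, $q=1,2$. At iteration $k$, let $q=1$ if $k$ is even and $q=2$ if $k$ is odd. We draw a subset $B_k\subset H_q$ of size $b_q$, uniformly and independently of the past. With $G_k=(m_q/b_q)\sum_{i\in B_k}F_i$, we set

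$$z_k=\arg\min_x\Big\{G_k(x)+\frac1{2\alpha}\|x-x_k\|^2\Big\},\qquad x_{k+1}=2z_k-x_k. \tag{3.1}$$

The second step is a subgradient step along $g_k=(x_k-z_k)/\alpha\in\partial G_k(z_k)$. When $b_q=m_q$, this is the Peaceman-Rachford method.

**Proposition 3.3:** Let $N$ be even, and let

$$\sigma^2=\sum_{q=1}^2\frac{m_q(m_q-b_q)}{b_q},\qquad \alpha=\frac{2R}{c\sqrt{16N\sigma^2+m^2}}.$$

Then for iteration (3.1), the average $\hat z_1$ of $z_0,z_2,\dots,z_{N-2}$ satisfies

$$E\{F(\hat z_1)\}-F^*\le\frac{2\sigma cR}{\sqrt N}+\frac{mcR}N .$$

**Proof:** Let $\Phi_q=\sum_{i\in H_q}F_i$, let $\hat z_2$ be the average of $z_1,z_3,\dots,z_{N-1}$, and let $r=(E\{\|x_N-x^*\|^2\})^{1/2}$. From $x_k=z_k+\alpha g_k$ and $x_{k+1}=z_k-\alpha g_k$, we have

$$\|x_{k+1}-x^*\|^2-\|x_k-x^*\|^2=-4\alpha\langle g_k,z_k-x^*\rangle\le-4\alpha\big(G_k(z_k)-G_k(x^*)\big).$$

Taking expectations, adding over $k$, and using Prop. 3.1 and convexity, we obtain

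$$E\{\Phi_1(\hat z_1)+\Phi_2(\hat z_2)\}-F^*\le\frac{R^2-r^2}{2\alpha N}+2\alpha c^2\sigma^2 .$$

Since $z_k=(x_k+x_{k+1})/2$, we have $\hat z_1-\hat z_2=(x_0-x_N)/N$. The function $\Phi_2$ is Lipschitz with constant $mc/2$, so

$$E\{\Phi_2(\hat z_1)-\Phi_2(\hat z_2)\}\le \frac{mc(R+r)}{2N}.$$

We add these two bounds and use $mcr/2-r^2/(2\alpha)\le\alpha m^2c^2/8$. This gives

$$E\{F(\hat z_1)\}-F^*\le\frac{R^2}{2\alpha N}+\alpha c^2\Big(2\sigma^2+\frac{m^2}{8N}\Big)+\frac{mcR}{2N}=\frac{cR}{2N}\Big(\sqrt{16N\sigma^2+m^2}+m\Big),$$

and the result follows. **Q.E.D.**

If $b\le m/2$, we may take $m_2=\lfloor m/2\rfloor$ and $b_1=b_2=b$. Then

$$\sigma^2\le \frac{m(m-2b)}b=m^2\nu_2. \tag{3.2}$$

## 4. LOWER BOUNDS

Our hard problems are sums of distances to polyhedral cones. It is classical that small angles slow down projection methods with bounded relaxation (see e.g., Goffin [Gof80]). The cones below also resist unbounded stepsizes and joint proximal steps on several distances.

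Throughout Sections 4.1 and 4.2, we fix integers $N\ge1$, $n\ge2$, and $s\ge1$, a scalar $\gamma>0$, and a nonempty family $\mathcal A$ of subsets of $\{1,\dots,n\}$. We impose one of the following two assumptions.

**Assumption 4.1 [For proximal steps only]:** At least $s$ indexes lie outside each member of $\mathcal A$.

**Assumption 4.2 [For both types of steps]:** At least $s$ indexes lie outside the union of any two members of $\mathcal A$. Furthermore, $\gamma(n-|A|)\ge2n$ for all $A\in\mathcal A$.

We define

$$\theta=\frac1{8N},\qquad\delta=\frac{\sqrt{s\theta}}{(1+\gamma)n}, \tag{4.1}$$

and note that $(1+\gamma)^2n\delta^2\le\theta$, because $s\le n$.

### 4.1 The Cones and a Potential Function

For $x=(x^0,x^1,\dots,x^n)\in\Re^{n+1}$, let $\bar x=\frac1n\sum_{j=1}^nx^j$. The indexes $i$ and $j$ will range over $1,\dots,n$, and $[t]_+=\max\{0,t\}$. Let

$$K_i=\big\{x\ \big|\ x^j\ge0\text{ for all }j,\quad x^i\le\gamma\delta x^0,\quad x^i+\delta x^0\le\bar x\big\},$$

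$$V(x)=x^0+\gamma\delta\sum_{j=1}^n[x^j]_+ .$$

We call the last inequality in the definition of $K_i$ its *coupling constraint*.

The idea is that only the coupling constraint can lower $x^0$, and that in doing so it raises every coordinate outside the batch. A long proximal step can use this constraint only if those coordinates are negative beforehand, and we will show that at least $s$ of them are not. A long subgradient step can use it, but the gain is lost when the raised coordinates are brought back down. The function $V$ accounts for this loss in advance.

Every normal vector $v$ to $K_i$ at a point $p$ has the form

$$v^0=\delta(\pi-\gamma\mu),\qquad v^i=\mu+\pi-a^i-\frac\pi n,\qquad v^j=-a^j-\frac\pi n\quad(j\ne i). \tag{4.2}$$

Here $a^j,\mu,\pi\ge0$ are multipliers of the constraints, in the order listed. Each vanishes unless its constraint is active at $p$.

**Proposition 4.1:** Let $p$ be the projection of $z$ on $K_i$, and let $\hat a^j,\hat\mu,\hat\pi$ be multipliers of the normal vector $z-p$.

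(a) We have $p^j\ge[z^j+\hat\pi/n]_+$ for $j\ne i$, and $[z^i]_+\le p^i+\hat\mu+\hat\pi$.

(b) If the coupling constraint is active at $p$, then

$$\sum_{j=1}^np^j\le(1+\gamma)n\delta\,[V(z)]_+ .$$

**Proof:** Part (a) follows from Eq. (4.2) and the nonnegativity of the $p^j$.

For part (b), we have $\bar p=p^i+\delta p^0\le(1+\gamma)\delta p^0$, so it suffices to show that $p^0\le V(z)$ whenever $p^0>0$. Assume $p^0>0$. If $\hat\mu>0$, then $p^i=\gamma\delta p^0>0$, so $\hat a^i=0$ and $z^i\ge\hat\mu$. Hence $\hat\mu\le[z^i]_+$ in all cases, and

$$p^0=z^0+\delta(\gamma\hat\mu-\hat\pi)\le V(z).$$

**Q.E.D.**

We next describe the steps (2.1) for the functions $\operatorname{dist}(\cdot\,;K_i)$. A *move* on $A\in\mathcal A$ leads from $y$ to

$$w=y-\sum_{i\in A}v_i .$$

Its base point $z$ is either $y$ (a *forward* move) or $w$ (a *backward* move). Let $p_i$ be the projection of $z$ on $K_i$. The vectors $v_i$ must satisfy the following.

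1. If $z\notin K_i$, then $v_i=\rho_i(z-p_i)$ for some $\rho_i\ge0$. We fix multipliers of $z-p_i$, including $\hat\mu_i$ and $\hat\pi_i$, and scale them by $\rho_i$ to obtain multipliers of $v_i$. In particular, $\mu_i=\rho_i\hat\mu_i$ and $\pi_i=\rho_i\hat\pi_i$.
2. If $z\in K_i$, then $v_i$ is any normal vector to $K_i$ at $z$. We fix multipliers of $v_i$, including $\mu_i$ and $\pi_i$, and set $\hat\mu_i=\hat\pi_i=0$.

By the formula for the subdifferential of a distance function, subgradient steps are forward moves and proximal steps are backward moves.

A *run* starts at $(1,0,\dots,0)$ and consists of iterations, each a finite sequence of moves on one member of $\mathcal A$. Under Assumption 4.1, only backward moves are allowed.

For a given move, let $\Pi=\sum_{i\in A}\pi_i$. By Eq. (4.2),

$$w^j\ge y^j+\frac\Pi n\quad(j\notin A),\qquad w^j\ge y^j-\mu_j-\pi_j\quad(j\in A). \tag{4.3}$$

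For $j\in A$, let $\Delta_j=[y^j]_+-[w^j]_+-\mu_j$, so that $\Delta_j\le\pi_j$. Since $w^0=y^0+\gamma\delta\sum_{i\in A}\mu_i-\delta\Pi$, we have

$$V(w)-V(y)=-\delta\Pi+\gamma\delta\sum_{j\notin A}\big([w^j]_+-[y^j]_+\big)-\gamma\delta\sum_{j\in A}\Delta_j, \tag{4.4}$$

and in particular

$$V(w)\ge V(y)-(1+\gamma)\delta\Pi. \tag{4.5}$$

The next proposition is the source of the difference between $\nu_1$ and $\nu_2$. It shows that subgradient steps can keep at most one batch of coordinates negative.

**Proposition 4.2:** For every point $y$ of a run and every $A\in\mathcal A$, there are at least $s$ indexes $j\notin A$ with $y^j\ge0$.

**Proof:** Let $S(y)=\{j\mid y^j<0\}$, and consider a move from $y$ to $w$ on some $A\in\mathcal A$.

Suppose the move is backward and $w^j<0$. Then $w$ belongs to no $K_i$, so $v_i^j=\rho_i(w^j-p_i^j)\le0$ for all $i\in A$. Hence $y^j<0$, which shows that $S(w)\subset S(y)$.

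Suppose the move is forward. By Eq. (4.3), $S(w)\subset S(y)\cup A$, so $S(w)\subset A$ if $S(y)$ is empty. If $S(y)$ is nonempty, then $y$ belongs to no $K_i$. With $\rho=\sum_{i\in A}\rho_i$, we then have

$$w^j=(1-\rho)y^j+\sum_{i\in A}\rho_ip_i^j\ge(1-\rho)y^j. \tag{4.6}$$

If $\rho\le1$, this gives $S(w)\subset S(y)$. If $\rho>1$, it shows that $S(w)$ is disjoint from $S(y)$, so $S(w)\subset A$.

It follows by induction that $S(y)$ is always empty under Assumption 4.1, and is always contained in a member of $\mathcal A$ under Assumption 4.2. Either assumption then yields the result. **Q.E.D.**

We now bound the effect of a forward move of any length.

**Proposition 4.3:** Let Assumption 4.2 hold, and let $y$ be a point of a run with $V(y)>0$. Every forward move from $y$ to $w$ satisfies

$$V(w)\ge(1-2\theta)V(y).$$

**Proof:** By Eq. (4.5), we may assume $\Pi>0$. Let

$$T=\frac{(1+\gamma)n^2\delta}s\,V(y),$$

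so that $(1+\gamma)\delta T=\theta V(y)$.

If $\pi_i>0$, the coupling constraint is active at $p_i$, and Prop. 4.1(b) gives $\sum_jp_i^j\le sT/n$. By Props. 4.2 and 4.1(a), at least $s$ terms of this sum are no less than $\hat\pi_i/n$. Hence

$$\sum_{j=1}^np_i^j\le T\quad\text{and}\quad\hat\pi_i\le T\qquad\text{whenever }\pi_i>0. \tag{4.7}$$

We distinguish two cases, using the notation $S(y)$ and $\rho$ of the preceding proof.

*Case 1: $S(y)$ is nonempty and $\rho\le2$.* Then $\Pi=\sum_{i\in A}\rho_i\hat\pi_i\le2T$, and Eq. (4.5) gives the result.

*Case 2: $S(y)$ is empty, or it is nonempty and $\rho>2$.* We claim that

$$[w^j]_+-[y^j]_+\ge\frac\Pi{2n},\qquad\forall\ j\notin A.$$

For $y^j\ge0$, this follows from Eq. (4.3). For $y^j<0$, Eqs. (4.3) and (4.6) give $w^j-y^j\ge\Pi/n$ and $w^j-y^j\ge-2y^j$, and the average of these inequalities is $w^j\ge\Pi/(2n)$.

Since $\gamma(n-|A|)\ge2n$, the first two terms on the right of Eq. (4.4) have a nonnegative sum. It therefore suffices to show that $\sum_{j\in A}\Delta_j\le2T$.

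Fix an $i$ with $\pi_i>0$. For $j\in A$ with $j\ne i$, Prop. 4.1(a) gives $\Delta_j\le[y^j]_+\le p_i^j$. We also have $\Delta_i\le p_i^i+\hat\pi_i$, as the following three possibilities show.

- If $y\in K_i$, then $\Delta_i\le y^i=p_i^i$.
- If $y\notin K_i$ and $\rho_i\le1$, then $\Delta_i\le\pi_i\le\hat\pi_i$.
- If $y\notin K_i$ and $\rho_i>1$, then $\Delta_i\le[y^i]_+-\hat\mu_i\le p_i^i+\hat\pi_i$, by Prop. 4.1(a).

Adding these bounds and using Eq. (4.7), we obtain $\sum_{j\in A}\Delta_j\le2T$. **Q.E.D.**

The following is the key estimate. It holds regardless of the number of moves in an iteration.

**Proposition 4.4:** If an iteration of a run starts at $y$ with $V(y)>0$, then every point $w$ of that iteration satisfies

$$V(w)\ge(1-3\theta)V(y).$$

Consequently, $V\ge5/8$ throughout the first $N$ iterations of every run.

**Proof:** Let $A$ be the batch, and consider the moves leading from $y$ to $w$. By Eq. (4.5), moves with $\Pi=0$ do not decrease $V$. We may thus assume that some move has $\Pi>0$, and that $w$ is the end point of the last such move.

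Let $z$ be the base point of this move, and let $\Sigma$ be the sum of the values $\Pi$ over the moves leading from $y$ to $z$. By Eq. (4.3) and Prop. 4.2, at least $s$ indexes $j\notin A$ satisfy $z^j\ge\Sigma/n$. For some $i\in A$, the coupling constraint is active at the projection $p_i$ of $z$. Hence by Prop. 4.1,

$$\frac{s\Sigma}n\le\sum_{j=1}^np_i^j\le(1+\gamma)n\delta\,[V(z)]_+ .$$

Combining this with Eqs. (4.5) and (4.1), we obtain

$$V(y)\le V(z)+(1+\gamma)\delta\Sigma\le V(z)+\theta[V(z)]_+ ,$$

so $V(z)\ge V(y)/(1+\theta)$.

If the move is backward, then $w=z$. If it is forward, Prop. 4.3 applies at $z$. In both cases,

$$V(w)\ge\frac{1-2\theta}{1+\theta}\,V(y)\ge(1-3\theta)V(y).$$

Finally, $V=1$ at the start of a run, and $(1-3\theta)^N\ge1-3N\theta=5/8$. **Q.E.D.**

### 4.2 Confining the Iterates to a Hyperplane

Slow iterates may still have good averages, as the Peaceman-Rachford method shows. To exclude this, we add a coordinate $u$ and a constraint that is never encountered during the first $N$ iterations. Let

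$$C_i=\big\{(x,u)\in\Re^{n+2}\ \big|\ x\in K_i,\ \ x^i+\delta u\le\bar x\big\},\qquad \xi_0=\big(1,0,\dots,0,\tfrac12\big).$$

**Proposition 4.5:** Starting at $\xi_0$, perform $N$ iterations on the functions $\operatorname{dist}(\cdot\,;C_i)$, with batches in $\mathcal A$ and with the types of steps allowed by Assumption 4.1 or 4.2, respectively. Then every point generated has $u=1/2$. Moreover,

$$\sum_{i=1}^n\operatorname{dist}\big((x,u);C_i\big)\ge n\delta u,\qquad\forall\ (x,u)\in\Re^{n+2}. \tag{4.8}$$

**Proof:** Consider a run for the cones $K_i$. Let $z$ be a point (possibly the first) of one of its first $N$ iterations, let $A$ be the batch of that iteration, and let $i\in A$. The projection $p$ of $z$ on $K_i$ is obtained from $z$ by a backward move on $A$, with $v_i=z-p$ and all other vectors zero. Hence $V(p)\ge5/8$ by Prop. 4.4.

Let $D=\bar p-p^i$. The constraints of $K_i$ give $\delta p^0\le D$ and $\bar p=D+p^i\le(1+\gamma)D$. Therefore

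$$\tfrac58\delta\le\delta V(p)=\delta p^0+\gamma n\delta^2\bar p\le(1+\theta)D\le\tfrac98D,$$

so $D>\delta/2$. The additional constraint of $C_i$ thus holds strictly at $(p,1/2)$. By continuity of the projection, the distances to $C_i$ and to $K_i\times\Re$ coincide in a neighborhood of $(z,1/2)$.

We now show by induction that each point generated has the form $(y,1/2)$, where the points $y$ form a run. For a subgradient step from $(y,1/2)$, we apply the preceding observation with $z=y$.

For a proximal step, let $w$ be the result of the same step for the cones $K_i$, and apply the observation with $z=w$. It shows that $(w,1/2)$ is a local minimum of the proximal objective for the cones $C_i$. By strict convexity, it is the unique minimum. This completes the induction.

Finally, the linear function $x^i-\bar x+\delta u$ is nonpositive on $C_i$, and its gradient has squared norm $1-1/n+\delta^2\le1$. It is therefore bounded above by the distance to $C_i$. Adding over $i$ gives Eq. (4.8). **Q.E.D.**

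We turn this into a problem (1.1) with $m\ge n$ components. Assign $\lfloor m/n\rfloor$ consecutive components to each *type* $i=1,\dots,n$, and set them equal to $c\operatorname{dist}(\cdot\,;C_i)$. Set the remaining components to zero, and start at $(2R/\sqrt5)\,\xi_0$. The origin is a minimizer, at distance $R$ from this point, and $F^*=0$.

Suppose that the types occurring in each batch are contained in a member of $\mathcal A$. By positive homogeneity and Prop. 4.5, all points generated in $N$ iterations lie in the hyperplane $u=R/\sqrt5$, and so does their affine hull. Since $n\lfloor m/n\rfloor\ge m/2$, on this hyperplane we have

$$F-F^*\ \ge\ \frac{mcR\,\delta}{2\sqrt5}\ =\ \frac{mcR}{(1+\gamma)\,n}\sqrt{\frac s{160N}}. \tag{4.9}$$

### 4.3 The Optimal Rates

We can now state the main result.

**Proposition 4.6:** Let $\mathcal B$ consist of all sets of at most $b$ components, and consider the methods of Section 2, which have nonnegative stepsizes.

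(a) If $b<m$, then for all $N\ge1$,

$$\frac{mcR}{190}\sqrt{\frac{\nu_1}N}\ \le\ e_N^P\ \le\ 2mcR\sqrt{\frac{\nu_1}N}.$$

(b) If $b<m/2$, then

$$\frac{mcR}{190}\sqrt{\frac{\nu_2}N}\ \le\ e_N\ \le\ 4mcR\sqrt{\frac{\nu_2}N}.$$

Here the lower bound holds for all $N\ge1$, and the upper bound holds if $b\le m/3$ or $N\ge1/\nu_2$.

For each $N$, each lower bound holds on a single problem of dimension at most $3b+2$, for every realization of every method in the corresponding class.

**Proof:** Let $r=1$ in part (a) and $r=2$ in part (b). Take

$$n=\min\{m,(r+1)b\},\qquad s=n-rb,\qquad\gamma=4,$$

and let $\mathcal A$ consist of the subsets of $\{1,\dots,n\}$ of size at most $b$. Assumption 4.1 holds for $r=1$. Assumption 4.2 holds for $r=2$, since then $n>2b$.

If $n=(r+1)b$, then $s/n^2=1/\big((r+1)^2b\big)$. If $n=m$, then $s/n^2=\nu_rb/m\ge\nu_r/(r+1)$. In both cases $s/n^2\ge\nu_r/9$. The lower bounds follow from Eq. (4.9), because $15\sqrt{160}<190$.

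The upper bound in (a) is Prop. 3.2. If $b\le m/3$, then $\nu_1\le2\nu_2$, so Prop. 3.2 also gives the upper bound in (b).

If $N\ge1/\nu_2$, then $N\ge2$, and the largest even integer not exceeding $N$ is at least $2N/3$. By Prop. 3.3 and Eq. (3.2),

$$e_N\le mcR\Big(\sqrt{\frac{6\nu_2}N}+\frac3{2N}\Big)\le4mcR\sqrt{\frac{\nu_2}N}.$$

**Q.E.D.**

In particular, for $b\le m/3$, the total batch size $Nb$ required for accuracy $\epsilon$ is of order $m^2c^2R^2/\epsilon^2$ as $\epsilon\to0$, independently of $b$.

In practice, proximal steps may be tractable only for certain groups of components. For a general family $\mathcal B$, let $\tau$ be the least number of batches that cover $\{1,\dots,m\}$. If $\tau=1$, one proximal step achieves any desired accuracy. The next proposition settles the other cases.

**Proposition 4.7:** Let $\tau\ge2$, and consider the methods of Section 2. With constants that depend only on $m$, we have $e_N^P=\Theta(cR/\sqrt N)$, and

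$$e_N=\begin{cases}\Theta(cR/N)&\text{if }\tau=2,\\[2pt] \Theta(cR/\sqrt N)&\text{if }\tau\ge3.\end{cases}$$

**Proof:** Since stepsizes may be zero, any subset of a batch may be used as a batch. Proposition 3.2 with $b=1$ therefore gives the upper bounds of order $1/\sqrt N$. The corresponding lower bounds follow from Eq. (4.9) with $n=m$, $\mathcal A=\mathcal B$, $s=1$, and $\gamma=2m$.

Let $\tau=2$. Choose a partition $H_1,H_2$ with each part contained in a batch, and apply Prop. 3.3 with $b_q=m_q$. This gives $e_N\le mcR/N$ for even $N$. For odd $N$ we omit one iteration, and for $N=1$ we output $x_0$.

The matching lower bound uses the standard chain argument (cf. [ArS15], [WoS16]). Let $J=mN$ and $x=(x^1,\dots,x^J)$, and let $x^0$ now denote the constant $R/\sqrt J$. Call $x^j-x^{j-1}$ the $j$th *link*, $j=1,\dots,J$. For $\eta>0$, let

$$F_i(x)=\frac c{\sqrt2}\Big(\eta^2+\sum_{j\equiv i\ (\mathrm{mod}\ m)}(x^j-x^{j-1})^2\Big)^{1/2}.$$

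Each $F_i$ is differentiable and convex. It is $c$-Lipschitz because its links involve disjoint pairs of coordinates. We start at the origin, which is at distance $R$ from the minimizer $(x^0,\dots,x^0)$. The optimal value is $mc\eta/\sqrt2$.

Let $M_q=\{x\mid x^j=0\text{ for }j\ge q\}$, so that the starting point lies in $M_1$. Suppose link $q$ occurs in no component of the batch. Then the gradients of these components map $M_q$ into $M_q$, so subgradient steps preserve $M_q$. Proximal steps do too, because the minimum of the proximal objective over $M_q$ satisfies the unconstrained optimality condition.

Every batch omits one of any $m$ consecutive links, so an iteration increases $q$ by at most $m-1$. As $1+N(m-1)\le J$, all points generated have $x^J=0$. Each component has $N$ links, so on this hyperplane the Cauchy-Schwarz inequality gives

$$F(x)\ge\frac c{\sqrt{2N}}\sum_{j=1}^J|x^j-x^{j-1}|\ge\frac{cR}{N\sqrt{2m}}.$$

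Letting $\eta\to0$, we obtain $e_N\ge cR/(N\sqrt{2m})$. **Q.E.D.**

Large batches alone are not enough for the faster rate. For example, let $m=7$, and let the batches be the complements of the lines of the Fano plane. Each batch contains four of the seven components. Any two lines meet, so $\tau\ge3$ and the rate remains $1/\sqrt N$.

## 5. SOME APPLICATIONS

We now return to two of the settings of [Ber15].

### 5.1 Cyclic and Randomized Orders

**Proposition 5.1:** Let $m\ge3$, and consider methods of Section 2 that use one component per iteration.

(a) For every $N\ge1$, there is a problem in $\Re^5$ on which the error after $N$ iterations is at least $mcR/(190\sqrt N)$, for every order of the components.

(b) For every $L\ge1$, there is a problem in $\Re^5$ on which the error after $L$ cycles in the order $1,\dots,m$ is at least $mcR/(330\sqrt L)$.

**Proof:** Part (a) is Eq. (4.9) with $n=3$, $s=1$, $\gamma=4$, and $\mathcal A$ equal to the family of singletons.

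In this construction, components of the same type are consecutive. A whole cycle therefore amounts to three iterations in the sense of Section 4, one for each type. Part (b) follows from Eq. (4.9) with $N=3L$. **Q.E.D.**

Taking $f_i=h_i=F_i/2$, we see that the two estimates quoted after Eq. (1.2) have the optimal order in each of $m$, $c$, $R$, and $\epsilon$, when $m\ge3$ and $\epsilon/(mcR)$ is sufficiently small. No nonnegative stepsize rule improves the cyclic estimate, and no order improves on uniform sampling, by more than a constant factor in the worst case.

The condition $m\ge3$ is needed. For $m=2$, iteration (3.1) is the case of (1.2) with $f_i=h_i=F_i/2$, stepsize $2\alpha$, and the subgradient supplied by the proximal step. By Prop. 3.3, its averages have error $O(cR/N)$.

### 5.2 Incremental Constraint Projection

Consider minimizing a convex 1-Lipschitz function $f$ over the intersection $X$ of closed convex sets $X_i$, with optimal value $f^*$. Assume that

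$$\operatorname{dist}(y;X)\le\beta\sum_i\operatorname{dist}(y;X_i),\qquad\forall\ y. \tag{5.1}$$

By [Ber15], Prop. 5.2, the solutions are then the unconstrained minima of $f+2\beta\sum_i\operatorname{dist}(\cdot\,;X_i)$. By Prop. 5.3 there, a proximal step on one penalty term is a relaxed projection

$$y\ \mapsto\ y+\rho\big(P_{X_i}(y)-y\big) \tag{5.2}$$

with $\rho\in[0,1]$, where $P_{X_i}$ denotes projection on $X_i$.

For three sets and $R=O(1)$, our Prop. 3.2 applied to the penalized cost gives a point $y$ with $f(y)-f^*+2\operatorname{dist}(y;X)=O(\beta/\sqrt N)$ in expectation. We show that the factor $\beta$ cannot be removed by using full or over-relaxed projections.

**Proposition 5.2:** Let $\beta\ge2$ and $N\ge1$. There exist three closed convex sets in $\Re^6$ satisfying Eq. (5.1), a linear 1-Lipschitz function $f$, and a starting point within distance $\sqrt5/2$ of a solution, with the following property. Perform, in any order, $N$ steps (5.2) with arbitrary $\rho\ge0$, and any number of gradient steps on $f$. Then every $y$ in the affine hull of the points generated satisfies

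$$f(y)-f^*+2\operatorname{dist}(y;X)\ge\frac12\min\Big\{1,\frac\beta{50\sqrt N}\Big\}.$$

**Proof:** Take the cones $C_i\subset\Re^5$ of Prop. 5.1(a), for which $\delta=1/(15\sqrt{8N})$. Let $\kappa=\sqrt{\beta^2-1}$, and define

$$X_i=\{(\xi,t)\mid\kappa\operatorname{dist}(\xi;C_i)\le t\},\qquad f(\xi,t)=t.$$

We start at $(\xi_0,0)$. The origin is optimal, and $f^*=0$.

The function $\kappa\operatorname{dist}(\xi;C_i)-t$ is $\beta$-Lipschitz and nonpositive on $X_i$. Thus any point $y$ becomes feasible when $t$ is raised by $\beta\max_i\operatorname{dist}(y;X_i)$, which proves Eq. (5.1).

The $\xi$-part of $P_{X_i}(\xi,t)$ is the unique minimum over $\zeta$ of

$$\|\zeta-\xi\|^2+\big[\kappa\operatorname{dist}(\zeta;C_i)-t\big]_+^2 .$$

For any $\zeta$, some point of the segment from $\xi$ to $P_{C_i}(\xi)$ is at least as close as $\zeta$ to both $\xi$ and $C_i$. The minimum therefore lies on this segment, so step (5.2) acts on $\xi$ as a subgradient step on $\operatorname{dist}(\cdot\,;C_i)$. Gradient steps on $f$ leave $\xi$ unchanged. By Prop. 4.5, the $u$-coordinate of $y$ equals $1/2$.

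Let $\hat u$ and $\hat t$ be the last two coordinates of the projection of $y$ on $X$. By Eq. (4.8), $\hat t\ge\kappa\delta[\hat u]_+$. Hence

$$f(y)+2\operatorname{dist}(y;X)\ge\hat t+\big|\hat u-\tfrac12\big|\ge\tfrac12\min\{1,\kappa\delta\}.$$

Since $\kappa\ge\beta\sqrt3/2$, we have $\kappa\delta\ge\beta/(50\sqrt N)$. **Q.E.D.**

## 6. CONCLUSIONS

For Lipschitz convex sums, we have found the worst-case rate of subgradient-proximal methods that update one vector with nonnegative stepsizes. When no batch contains all the components, adding subgradient steps to proximal steps improves the exponent exactly when two batches cover the sum. In the ranges of Prop. 4.6, constant stepsizes with simple sampling rules come within an absolute constant of any method in the class.

Several questions remain open. Our proof uses the sign of the stepsizes, and says nothing about negative ones. The hard problems depend on $N$, so the results do not describe the asymptotic rate on a fixed problem. We have also not determined the sharp dependence on $m$ and $b$ when $b\ge m/2$, or when $m/3<b<m/2$ and $N<1/\nu_2$.
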